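# The Price of Avoiding Spurious Change-Points with the Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Geng and Lai estimate change-points in high dimensional regression with the sparse group Lasso (SGL). We ask how accurate its coefficients can be if all of its change-points must lie near true ones. We treat standard Gaussian designs with $n$ observations and $p$ features, a fixed number of well separated changes, and jumps of fixed size spread evenly over the same $s$ features. Both $s$ and $n/s$ exceed every power of $\log(np)$. The mixing parameter of the penalty is fixed. The regularization weight is any value, possibly chosen from the data, above a noise level of order $\sqrt{\log(np)/n}$. Suppose first that consecutive jumps agree in sign on a positive fraction, but not all, of these features. Then coefficients and change-point set can both be consistent if and only if $s^2=o(n)$, and the best mean squared error is then an explicit constant times $s^2/n$. The coefficients alone can be estimated at rate $s/n$, up to logarithms. Suppose next that all signs alternate and $n/s^{3/2}$ exceeds every power of $\log(np)$. Then a Hausdorff error $o(n/\sqrt s)$ costs an explicit constant times $s^{3/2}/n$. We also show that the first barrier can be passed by letting the mixing parameter tend to one.

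**Index Terms**—Change-point estimation; Hausdorff distance; Lower bound; Sharp threshold; Sparse group Lasso.

## I. INTRODUCTION

Many signals are described by a sparse regression model whose coefficients change at a few unknown times. Penalizing the increments of the coefficients is an appealing way to fit such a model, because one convex program returns both the segmentation and the coefficients. However, one regularization weight must then serve two purposes. It has to be large enough to suppress false changes, and small enough to keep the shrinkage bias low.

Zhang, Geng and Lai [1] apply the SGL penalty $\mathcal R$ of [2] to the increments $\theta$. Their error bounds have order $\mathcal R^2(\theta^*)\sqrt{\log p/n}$, and vanish when $\mathcal R^4(\theta^*)\log p=o(n)$. The bounds cover the squared coefficient error and the relative distance from each true change-point to an estimated one. They cover the reverse distance when the estimated number of changes is correct. The authors also exclude isolated large jumps, and conclude that the estimated change-points cluster around the true ones.

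False change-points are well understood for a scalar mean. The fused Lasso generally fails to recover the exact locations [3], [4]. Rojas and Wahlberg [5] show that it recovers them approximately when the jumps alternate in sign, and fails on a staircase. Lin et al. [6] derive one-sided localization from the squared error, and remove false changes by filtering. For vector means, Bleakley and Vert [7] study the first change-point chosen by the group fused Lasso when $n$ is fixed and the dimension grows. They find that noise pulls it toward the middle of the sample. Element-wise upper bounds for that estimator appear in [8]. In high dimensional regression, methods based on binary segmentation or dynamic programming have much better localization rates than those of [1]; see [9]–[11]. These works do not determine whether the fourth power in [1] comes from the proof or from the estimator.

In this paper, we show that the fourth power is necessary if the SGL change-points are to cluster. We use a family of signals with $\mathcal R(\theta^*)\asymp\sqrt s$, specified in Section II-C. For a fixed mixing parameter and weights above the noise level, we obtain the following, with exact constants in the second and fourth columns.

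| Signs of consecutive jumps | Critical weight | Hausdorff error below it | Best mean squared error above it |
|---|---|---|---|
| partly equal, $s^2=o(n)$ | $\asymp\sqrt{s/n}$ | $\ge cn$ | $\asymp s^2/n$ |
| all opposite, $n$ well above $s^{3/2}$ | $\asymp s^{1/4}/\sqrt n$ | $\ge cn/\sqrt s$ | $\asymp s^{3/2}/n$ |

The first row includes orthogonal jumps and jumps with random signs. In that row the weight proposed in [1] is subcritical, so the clustering asserted there does not hold in general.

These results go beyond the work above in three ways. First, the failure needs no pair of parallel jumps, and in the second row no single coordinate forms a staircase. Second, the lower bounds hold simultaneously for all the weights considered, so no rule for choosing among them escapes. Third, they are matched by upper bounds for the same estimator.

Several ideas in the proofs are borrowed. The description of the dual variables as a random bridge is from [5], and the convexity argument is related to the taut string [12]. We use a primal-dual witness [13], comparison with the noiseless solution [14], and interpolated subgradients as in [15]. The reduction to monotone sequences is in the spirit of [6]. The main new step reduces the random design problem to $s$ scalar bridges, accurately enough to preserve constants.

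Section II describes the model, and Section III states the main results. Section IV treats a varying mixing parameter, and Section V concludes. The proofs are in the appendices.

## II. MODEL

### A. Notation

Let $L=\log(np)$. The symbol $\tilde O$ hides a constant and a fixed power of $L$. We write $u\prec u'$ if $L^Cu/u'\to0$ for every fixed $C$. Constants $c,C>0$ may depend on the fixed parameters of the model. "With high probability" means with probability tending to one.

The norm $\|\cdot\|$ is Euclidean. For a path $u=(u_1,\dots,u_n)$ of vectors, with $u_0=0$, put
$$\|u\|^2=\sum_t\|u_t\|^2,\qquad T(u)=\sum_t\|u_t-u_{t-1}\|_1 .$$
Absolute values, positive parts and maxima of vectors are taken coordinatewise.

### B. Problem Formulation

We observe $y_t=x_t^T\beta_t^*+\epsilon_t$ for $1\le t\le n$. Write $\theta_t=\beta_t-\beta_{t-1}$, with $\beta_0=0$. The estimator $\hat\beta$ of [1] is any minimizer of
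$$\frac1n\sum_t(y_t-x_t^T\beta_t)^2+\lambda\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_t\big(\gamma\|\theta_t\|+(1-\gamma)\|\theta_t\|_1\big).\tag{1}$$
Here $\lambda>0$ is the weight and $\gamma\in(0,1)$ is the mixing parameter. We call $\lambda$ *admissible* if
$$\lambda\ge\lambda_0:=\frac{8\sigma}{1-\gamma}\sqrt{\frac Ln}.$$
The weight in [1, Section III-C] is an admissible constant multiple of $\lambda_0$. We do not treat smaller weights.

Let $1=t_0<t_1<\dots<t_K$ be the times at which $\theta_t^*\neq0$, and let $t_{K+1}=n+1$. We include $t_0$ because (1) penalizes $\theta_1$ like any other jump. Let $H$ be the Hausdorff distance between $\{t:\hat\theta_t\ne0\}$ and $\{t_0,\dots,t_K\}$, with $H=n$ if the first set is empty. The coefficient error is
$$\mathcal E=\frac1n\|\hat\beta-\beta^*\|^2 .$$

### C. Assumptions on Data

**A1.** The variables $x_t\sim\mathcal N(0,I_p)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are all independent, and $\sigma>0$ is fixed. Also $s\le p$ and $1\prec s\prec n$.

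**A2.** The number $K\ge1$ is fixed. The segment lengths $N_k=t_{k+1}-t_k$ satisfy $N_k/n\to f_k>0$.

**A3.** For $0\le k\le K$, the jump $\theta^*_{t_k}$ equals $Jv_k/\sqrt s$ on the first $s$ features and is zero elsewhere. Here $J>0$ is fixed and $v_k\in\{-1,1\}^s$. Put
$$Q_k=\{j:v_{kj}=v_{k+1,j}\}\quad(k<K),\qquad Q_K=\emptyset .$$
We assume $|Q_k|/s\to\pi_k<1$.

These assumptions hold throughout. We consider two cases.

- In the **mixed case**, some $\pi_k$ is positive.
- In the **alternating case**, every $Q_k$ is empty and $s^{3/2}\prec n$.

## III. LIMITS OF CONSISTENCY

### A. Preliminary

Multiplying (1) by $n/2$ turns the penalty on one increment into
$$P(\theta)=A\|\theta\|+B\|\theta\|_1,\qquad A=\frac{n\lambda\gamma}2,\quad B=\frac{n\lambda(1-\gamma)}2 .$$
Admissibility means $B\ge4\sigma\sqrt{nL}$. Let $\chi_k=2$ for $k<K$ and $\chi_K=1$, and put
$$a=\frac A{\sqrt s},\qquad d_k=\frac{\chi_kB}{N_k},\qquad \kappa_k=\frac{ad_k}{\sigma^2},\qquad \rho=\frac{B\sqrt s}n .$$

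Let $\mathcal S$ be soft thresholding at level $B$. Define
$$\hat w_t=\sum_{i\ge t}(y_i-x_i^T\hat\beta_i)x_i,\qquad \hat g_t=\mathcal S(\hat w_t),$$
so that $\hat w_{n+1}=0$. The optimality conditions for (1) are
$$\|\hat g_t\|\le A\ \text{ for all }t,\qquad \hat g_t=A\hat\theta_t/\|\hat\theta_t\|\ \text{ if }\hat\theta_t\ne0.\tag{2}$$

These conditions suggest where the thresholds lie. At a true change, a typical relevant coordinate of $\hat w$ has magnitude about $B+a$. On $Q_k$ it then has no drift and fluctuates by about $\sigma\sqrt n$, so avoiding false changes requires $a\gtrsim\sigma\sqrt n$. Off $Q_k$ it drifts inward at speed $d_k$. After $m$ steps the drift has removed about $2amd_k$ from its squared excess over $B$, while the noise has added $\sigma^2m$. So we also need $\kappa_k\gtrsim1$.

**Definition 1.** Let $\psi(u,z)=\mathbb E(u+zZ)_+^2$, where $Z\sim\mathcal N(0,1)$. For $0<\pi<1$, let $z(\pi)>0$ solve $\pi\psi(1,z)=1$. Let
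$$\kappa_*=\inf\big\{\kappa>0:\ \psi\big(1-\ell,\sqrt{\ell/\kappa}\big)\le1\text{ for all }\ell>0\big\}.$$
The *critical weight* $\lambda_*$ is given by
$$\lambda_*^2=\begin{cases}\dfrac{\sigma^2}{\gamma^2}\,\dfrac sn\,\displaystyle\max_{k:\pi_k>0}\frac{f_k}{z(\pi_k)^2}&\text{in the mixed case},\\[3mm] \dfrac{4\kappa_*\sigma^2}{\gamma(1-\gamma)}\,\dfrac{\sqrt s}n\,\displaystyle\max_k\frac{f_k}{\chi_k}&\text{in the alternating case}.\end{cases}$$

For $z>0$, the function $\psi$ is strictly increasing in both arguments and homogeneous of degree two. As $\ell\to0$ we have $\psi(1-\ell,\sqrt{\ell/\kappa})=1+(1/\kappa-2)\ell+o(\ell)$, so $\kappa_*\ge1/2$. The inequality $(1+u)_+\le e^u$ gives $\kappa_*\le1$.

Let $\bar\beta$ minimize $\frac12\|\beta-\beta^*\|^2+\sum_tP(\theta_t)$ over paths in $\mathbb R^s$ that are constant on the true segments. This is the noiseless solution. Put
$$\bar w_t=\sum_{i\ge t}(\beta_i^*-\bar\beta_i),\quad \bar g_k=\mathcal S(\bar w_{t_k}),\quad b_k=\beta^*_{t_k}-\bar\beta_{t_k},\quad \Delta=\hat\beta-\bar\beta .$$
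In all the lemmas, $\gamma$ may be any deterministic sequence with $(1-\gamma)\sqrt s\to\infty$. Equivalently, $A=o(B\sqrt s)$.

**Lemma 1.** There is $c_0>0$ such that, with high probability, the following hold for every admissible $\lambda$ and every solution of (1).

(a) The path $\hat\beta$ vanishes outside the first $s$ features, and $\|\Delta\|^2=\tilde O(s)$.

(b) If $\rho\le c_0$, then for $0\le k\le K$,
$$\bar g_{kj}=v_{kj}\,a\,(1+O(\rho))\ \text{ for all }j\le s,\qquad \|\hat g_{t_k}-\bar g_k\|^2=\tilde O(As),\tag{3}$$
$$\sum_{j\le s}\min\{2B,(B-v_{kj}\hat w_{t_k,j})_+\}=\tilde O(s^{3/2}).\tag{4}$$

The proof is in Appendix A-B. In view of (a), all vectors from now on lie in $\mathbb R^s$. For $i$ in segment $k$, put
$$e_i=\epsilon_i+x_i^Tb_k,\qquad \xi_i=e_ix_i-b_k,\qquad \eta_i=(x_ix_i^T-I)\Delta_i .$$

When working on one segment, we drop the index $k$ and shift time so that $t_k$ and $t_{k+1}$ become $0$ and $N$. We also flip the signs of features so that $v_k=\mathbf 1$. For $0\le m\le N$, write $\mu=m/N$ and define the bridge of a sequence $u$ by
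$$\mathrm{Br}_m(u)=\mu\sum_{0\le i<N}u_i-\sum_{0\le i<m}u_i .$$
Let $W_m=\mathrm{Br}_m(\xi-\eta)$ and $M_j=\max_m|W_{mj}|$.

**Lemma 2.** If $0\le B'\le B-M_j$, then for all $0\le m\le N$,
$$\hat w_{mj}\le(1-\mu)\max(\hat w_{0j},-B')+\mu\max(\hat w_{Nj},-B')+W_{mj},\tag{5}$$
$$\hat w_{mj}\ge(1-\mu)\min(\hat w_{0j},B')+\mu\min(\hat w_{Nj},B')+W_{mj},\tag{6}$$
$$|\hat g_{mj}|\le(1-\mu)|\hat g_{0j}|+\mu|\hat g_{Nj}|+|W_{mj}|.\tag{7}$$

The proof is in Appendix A-C.

### B. Results for General Weights

In the rest of Section III, $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$ are fixed. Every statement applies to all solutions of (1). Put
$$D=\sum_{k=0}^K\frac{\chi_k^2(1-\pi_k)}{4f_k},\qquad \bar{\mathcal E}(\lambda)=\frac1n\|\bar\beta-\beta^*\|^2 .$$

**Proposition 1** (Coefficient error)**.** The function $\bar{\mathcal E}$ is nondecreasing, and
$$\bar{\mathcal E}(\lambda)=(1+o(1))D(1-\gamma)^2s\lambda^2$$
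uniformly for $\rho\le c_0$. With high probability, for all admissible $\lambda$,
$$\big|\sqrt{\mathcal E}-\sqrt{\bar{\mathcal E}(\lambda)}\big|=\tilde O\big(\sqrt{s/n}\big).$$
If also $\rho\le c_0$, every $t_k$ is within $\tilde O(s)$ of an estimated change-point.

At $\lambda=\lambda_0$ this gives $\mathcal E=\tilde O(s/n)$, and no true change is missed. The obstacle is the presence of false changes.

**Proposition 2** (Below the critical weight)**.** There is $c>0$ such that, with high probability, for all $\lambda\in[\lambda_0,(1-\varepsilon)\lambda_*]$ with $s\lambda^2\le c$,
$$H\ge cn\ \text{ in the mixed case},\qquad H\ge c\lambda^{-2}\ \text{ in the alternating case}.$$

**Proposition 3** (Above the critical weight)**.** In either case, let $\lambda\ge(1+\varepsilon)\lambda_*$ be deterministic, with $s\lambda^2\to0$. With high probability,
$$H=\tilde O\Big(\frac1{s\lambda^2}+\frac{\sqrt s}\lambda\Big).$$

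Propositions 1 and 2 are proved in Appendix B, and Proposition 3 in Appendix C.

### C. The Exact Trade-off

Let $\mathcal E_*=D(1-\gamma)^2s\lambda_*^2$. In the mixed case this is a constant times $s^2/n$, and we put $H_*=n$. In the alternating case it is a constant times $s^{3/2}/n$, and we put $H_*=n/\sqrt s$.

**Proposition 4.**

(a) There is $c>0$ such that, with high probability, every admissible $\lambda$ with $H<cH_*$ has
$$\mathcal E\ge\min\{(1-\varepsilon)\mathcal E_*,\,c\}.$$

(b) If $\mathcal E_*\to0$, there is a deterministic admissible $\lambda$ for which, with high probability,
$$\mathcal E\le(1+\varepsilon)\mathcal E_*\quad\text{and}\quad H=o(H_*).$$

(c) In the mixed case, some admissible choice of $\lambda$, possibly depending on the data, gives $\mathcal E\to0$ and $H/n\to0$ in probability if and only if $s^2=o(n)$.

*Proof:* By Proposition 2, $H<cH_*$ forces $\lambda\ge\min\{(1-\varepsilon/3)\lambda_*,c'/\sqrt s\}$ for a small constant $c'$. Proposition 1 and $s/n\prec\mathcal E_*$ then give (a). For (b), take $\lambda=(1+\varepsilon/3)\lambda_*$ and use Propositions 1 and 3. The bound on $H$ is $\tilde O(n/s^2+\sqrt n)$ in the mixed case and $\tilde O(n/s^{3/2}+s^{1/4}\sqrt n)$ in the alternating case. Both are $o(H_*)$. Part (c) follows from (a) and (b). ∎

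**Remark 1.** Take one change in the middle of the sample, with the jump orthogonal to the initial coefficient vector. Then $f_0=f_1=\pi_0=1/2$, and
$$\mathcal E_*=\frac3{4z(1/2)^2}\Big(\frac{1-\gamma}\gamma\Big)^2\frac{\sigma^2s^2}n,\qquad z(1/2)\approx1.04 .$$

**Remark 2.** Since $\mathcal R(\theta^*)\asymp\sqrt s$, the condition in (c) is $\mathcal R^4(\theta^*)=o(n)$. So the sample size under which the general bounds of [1] vanish is necessary for joint consistency, up to the factor $\log p$. On this family, the squared error bound of order $s\sqrt{\log p/n}$ in [1] can be improved to $s^2/n$, and no further, if the change-point set is to remain consistent.

**Remark 3.** A mixed signal with $s=\lfloor n^{1/5}\rfloor$ and $p=n^2$ satisfies assumptions A1–A3 of [1]. Use the weight proposed there. By Propositions 1 and 2, with high probability every true change is found, and a further estimated change lies at distance at least $cn$ from all of them. Hence the event that the estimated number of changes is correct, which [1, Propositions 1 and 2] assume, has probability tending to zero. This does not contradict [1, Proposition 5], which excludes only isolated jumps larger than the smallest true jump.

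## IV. VARYING MIXING PARAMETER

In the mixed case the threshold constrains only $A$, while the bias comes from $B$. A fixed $\gamma$ ties the two together. The next result shows that this tie is essential to the lower bound.

**Proposition 5.** In the mixed case, suppose $s^{5/3}\prec n$. There are deterministic $\gamma\to1$ and admissible $\lambda$ such that, with high probability,
$$\mathcal E=\tilde O\Big(\frac sn+\frac{s^{5/2}}{n^{3/2}}\Big)=o(1),\qquad H=\tilde O\Big(\frac ns+\sqrt{ns}\Big)=o(n).$$

The proof is in Appendix C. For $s\le n^{1/3}$, this restores the rate $\tilde O(s/n)$ together with a consistent change-point set.

## V. CONCLUSION

For evenly spread jumps under a standard Gaussian design, we have found the exact coefficient error that SGL must pay to avoid distant false change-points, when $\gamma$ is fixed and the weight is admissible. The cost exceeds $s/n$ by a factor of order $s$ in the mixed case and $\sqrt s$ in the alternating case. The lower bounds concern the direct output of (1), and do not apply after filtering or refitting. Weights below $\lambda_0$ and correlated designs are not covered.

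## APPENDIX A
## PROOFS OF THE SUPPORTING LEMMAS

### A. An Isometry for Paths

**Lemma 3.** With high probability, all paths $u,u'$ in $\mathbb R^s$ satisfy
$$\Big|\sum_iu_i^T(x_ix_i^T-I)u_i'\Big|\le CL^3\big(T(u)\|u'\|+T(u')\|u\|+T(u)T(u')\big).$$

*Proof:* We use the following consequence of [16, Theorem 3.1 and (2.1)]. Let $\mathcal A$ be a set of matrices with operator norm at most $1$ and Frobenius norm at most $r$. Let $\mathsf N(\delta)$ be its covering number in operator norm, and let $\Lambda\ge\int_0^1\sqrt{\log\mathsf N(\delta)}\,d\delta$. For a standard Gaussian vector $\zeta$,
$$\sup_{F\in\mathcal A}\big|\|F\zeta\|^2-\mathbb E\|F\zeta\|^2\big|\le C(\Lambda^2+\Lambda r+r)+t$$
with probability at least $1-2\exp(-c\min\{t^2/(\Lambda+r)^2,t\})$.

Associate with $u$ the block diagonal matrix with blocks $u_i^T$. Its Frobenius norm is $\|u\|$, and its operator norm is $\max_i\|u_i\|\le T(u)$. Consider the paths with $T(u)\le1$ and $\|u\|\le r$.

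Write each coordinate of $u$ as its cumulative positive variation minus its cumulative negative variation. Round both down to multiples of $\delta^2$. At each time the error has sup norm at most $\delta^2$ and $\ell_1$ norm at most $1$, hence Euclidean norm at most $\delta$. The rounded path is a sum of at most $\delta^{-2}$ signed steps, each chosen from $2ns$ possibilities. Therefore $\log\mathsf N(\delta)\le CL\delta^{-2}$. For $\delta<1/n$, use the volume bound $\log\mathsf N(\delta)\le ns\log(3/\delta)$. Thus we may take $\Lambda=CL^{3/2}$.

Choose $t=L^3(1+r)$ and take a union bound over dyadic $r\in[1,2\sqrt n]$. The quadratic form is then at most $CL^3(1+\|u\|)$ in absolute value whenever $T(u)\le1$. Polarization proves the lemma for $T(u)=T(u')=1$, and homogeneity gives the general case. ∎

### B. Proof of Lemma 1

*1) Support.* Let $r(\lambda)$ be the residual vector of (1) restricted to the first $s$ features. By duality it is the projection of $y$ onto $\lambda\mathcal D$, where $\mathcal D$ is a closed convex set containing $0$. These sets are nested. So for $\lambda<\lambda'$,
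$$\|r(\lambda)-r(\lambda')\|^2\le\|y-r(\lambda)\|^2-\|y-r(\lambda')\|^2 .$$
With high probability $\|y\|^2=O(n)$, and then the curve $r(\cdot)$ has a $1$-net of size $O(n)$. The net is independent of the features $j>s$.

For a fixed vector $r$, the Gaussian maximal inequality gives
$$\mathbb P\Big(\max_t\Big|\sum_{i\ge t}r_ix_{ij}\Big|>2\sqrt L\|r\|\Big)\le2e^{-2L}.\tag{8}$$
With high probability all design columns have norm at most $2\sqrt n$, and $\|\epsilon\|^2\le2n\sigma^2$. Comparison with $\beta^*$ gives $\|r(\lambda)\|^2\le2n\sigma^2+CB\sqrt s$. A union bound over the net now shows that, for all admissible $\lambda$ and all $j>s$,
$$\max_t\Big|\sum_{i\ge t}r_i(\lambda)x_{ij}\Big|\le2\sqrt L(\|r(\lambda)\|+1)+2\sqrt n\le(2^{-1/2}+o(1))B .$$
The restricted solution therefore satisfies (2). All solutions have the same residual, so by (2) they all vanish for $j>s$.

Next apply (8) with $r=\epsilon$ and compare with $\beta^*$ again. This gives
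$$B\,T(\hat\beta)\le CB\sqrt s+2^{-1/2}B\,T(\hat\beta-\beta^*),$$
so $T(\hat\beta)\le C\sqrt s$.

*2) The noiseless solution.* Comparison with $0$ and with $\beta^*$ gives $\|b_k\|\le C$ and $T(\bar\beta)\le C\sqrt s$. Hence $T(\Delta)\le C\sqrt s$. The pair $(\bar w,\bar\theta)$ satisfies (2) at $t_0,\dots,t_K$, and
$$b_k=(\bar w_{t_k}-\bar w_{t_{k+1}})/N_k .$$
In particular $\|b_k\|\le C\rho$.

If $\rho\le c_0$ with $c_0$ small, then $\|\bar\theta_{t_k}\|=J+O(\rho)\ge J/2$. It follows that
$$|b_{kj}|\le\frac Cn\Big(B+A\max_l|\bar\theta_{t_l,j}|\Big)\le C\rho\Big(s^{-1/2}+\max_l|b_{lj}|\Big).$$
Thus $|b_{kj}|\le C\rho/\sqrt s$, and
$$\bar\theta_{t_k,j}=\frac{Jv_{kj}}{\sqrt s}(1+O(\rho)),\qquad \bar w_{t_k}=Bv_k+\bar g_k.\tag{9}$$
This proves the first part of (3).

*3) The noise.* Let $\mathbb V$ be the space of vectors whose $j$th entry depends only on $(v_{0j},\dots,v_{Kj})$. Its dimension is at most $2^{K+1}$. By uniqueness and symmetry, $b_k\in\mathbb V$ for every $\lambda$.

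Fix an orthonormal basis $(q_l)_{l\ge1}$ of $\mathbb V$. Put $e_i^0=\epsilon_i$ and $e_i^l=x_i^Tq_l$. Then $\xi_i$ is a linear combination, with bounded coefficients, of the vectors $e_i^lx_i-\mathbb Ee_i^lx_i$. These vectors do not depend on $\lambda$. By Bernstein's inequality and a union bound, with high probability,
$$\Big|\sum_{i\in I}\xi_{ij}\Big|\le CL\sqrt{|I|}\tag{10}$$
for all $\lambda$, all $j\le s$ and all intervals $I$ inside a segment.

*4) The main inequality.* Define the nonnegative quantities
$$G_1=\sum_t\big(P(\hat\theta_t)-\langle\bar w_t,\hat\theta_t\rangle\big),\qquad G_2=\sum_k\big(P(\bar\theta_{t_k})-\langle\hat w_{t_k},\bar\theta_{t_k}\rangle\big).$$
Their sum is $\sum_t\langle\hat w_t-\bar w_t,\hat\theta_t-\bar\theta_t\rangle$. Summation by parts gives
$$\sum_i(x_i^T\Delta_i)^2+G_1+G_2=\sum_i\langle\xi_i,\Delta_i\rangle.\tag{11}$$

The path $\bar w$ is affine on each $[t_k,t_{k+1}]$. We can therefore write $\bar w_t=g_t+B\omega_t$, where $\|g_t\|\le A$, $\|\omega_t\|_\infty\le1$, and $\omega$ is affine on these intervals. Hence
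$$G_1\ge B\sum_{t,j}\big(|\hat\theta_{tj}|-\omega_{tj}\hat\theta_{tj}\big).$$

Call an interval *short* if it lies in a segment and has at most half its length. On a short interval $I$, either $\omega_{tj}\le1/2$ throughout or $\omega_{tj}\ge-1/2$ throughout. Let $V_j(I)$ be the smaller of the positive and negative variations of $\Delta_{\cdot j}$ on $I$. Inside a segment the increments of $\Delta$ are those of $\hat\beta$. So, for any family of disjoint short intervals,
$$\sum_I\sum_jV_j(I)\le2G_1/B.\tag{12}$$

For a nonnegative nonincreasing sequence $u$ on $I$, indexed from $1$, Abel summation and (10) give
$$|\langle\xi_{\cdot j},u\rangle|\le CL\sum_iu_i\big(\sqrt i-\sqrt{i-1}\big)\le CL^{3/2}\|u\|.$$
Reversal and splitting into positive and negative parts extend this bound to all monotone $u$. The restriction $\Delta_{I,j}$ is a sum of two monotone sequences, one of which is bounded by $V_j(I)$. Therefore
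$$\Big|\sum_{i\in I}\xi_{ij}\Delta_{ij}\Big|\le CL^{3/2}\big(\|\Delta_{I,j}\|+\sqrt{|I|}\,V_j(I)\big).$$

Split each segment into $\lceil L^3\rceil$ nearly equal intervals and sum. By (12), the right side of (11) is at most $CL^3\sqrt s\|\Delta\|+C\sqrt n\,G_1/B$. The last term is at most $G_1/2$ for large $n$. Lemma 3 and $T(\Delta)\le C\sqrt s$ give
$$\sum_i(x_i^T\Delta_i)^2\ge\|\Delta\|^2-CL^3(\sqrt s\|\Delta\|+s).$$
Combining these bounds yields
$$\|\Delta\|^2+G_1+G_2=\tilde O(s),\tag{13}$$
which proves (a).

*5) The endpoints.* Suppose $\|\mathcal S(w)\|\le A$ and $\theta\ne0$. Splitting $w$ into $\mathcal S(w)$ and $w-\mathcal S(w)$ gives
$$P(\theta)-\langle w,\theta\rangle\ge\frac{\|\theta\|}{2A}\Big\|\mathcal S(w)-\frac{A\theta}{\|\theta\|}\Big\|^2+\sum_j|\theta_j|\min\{2B,(B-\operatorname{sgn}(\theta_j)w_j)_+\}.$$
Apply this to each term of $G_2$. Then (9) and (13) give the rest of (b). ∎

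### C. Proof of Lemma 2

We have $\hat w_{m+1}-\hat w_m=\Delta_m-b_k-\xi_m+\eta_m$. So $\phi=\hat w-W$ agrees with $\hat w$ at $0$ and $N$, and
$$\phi_{m+1}-2\phi_m+\phi_{m-1}=\hat\theta_m\qquad(0<m<N).\tag{14}$$
If $\hat\theta_{mj}<0$, then $\hat w_{mj}<-B$ by (2), and so $\phi_{mj}<-B'$. Hence $m\mapsto\max(\phi_{mj},-B')$ is convex and lies below its chord. This proves (5), and (6) is symmetric. Together they give
$$|\hat w_{mj}|\le(1-\mu)|\hat w_{0j}|+\mu|\hat w_{Nj}|+|W_{mj}|,$$
which implies (7). ∎

### D. Size and Distribution of the Bridge

Obtain $x_i'$ from $x_i$ by replacing its component in $\mathbb V$ with an independent copy. The $x_i'$ are standard Gaussian and independent of all the $e_i^l$. Put $\Gamma_m=\mathrm{Br}_m(ex')$ and $\Gamma_m^0=\mathrm{Br}_m(\epsilon x')$.

**Lemma 4.** With high probability, the following hold for all admissible $\lambda$, all solutions and all segments, read in either direction.

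(a) $\max_jM_j=\tilde O(\sqrt n+s)$, $\ \|W_m-\Gamma_m\|=\tilde O(\sqrt m+s)$, and $\|\Gamma_m\|_\infty=\tilde O(\sqrt m)$.

(b) For $L^2\le h\le N$,
$$\Big\|\max_{m\le h}|W_m|\Big\|\le C\sqrt{sh}+\tilde O(s),\qquad \|\Gamma_h-\Gamma_h^0\|\le C\rho\sqrt{sh}.$$

(c) Uniformly for $L^2\le m\le N/2$, the empirical distribution of $\Gamma^0_{mj}/(\sigma\sqrt{m(1-\mu)})$ over $j\le s$ is within $o(1)$ of $\mathcal N(0,1)$ in Kolmogorov distance. The same holds over $j\in Q_k$ if $\pi_k>0$.

*Proof:* We first show that
$$\sum_j\max_{I'}\Big|\sum_{i\in I'}\eta_{ij}\Big|^2=\tilde O(s^2),\tag{15}$$
where $I'$ ranges over the subintervals of the segment.

Partition the segment into $O(L)$ blocks, using dyadic blocks near its ends and a bounded number of blocks in the middle. We can arrange that each block $I$ either is a single point or forms a short interval together with its two adjacent translates.

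In the second situation, each translate contains a time $t$ with $\|\Delta_t\|_1\le\sqrt s\|\Delta\|/\sqrt{|I|}$. Between these two times, the variation of coordinate $j$ is its absolute net change plus twice $V_j$. By (12), (13) and $B\ge\sqrt n$,
$$T(\Delta\mathbf 1_I)\le C\big(\sqrt s\|\Delta\|/\sqrt{|I|}+G_1/B\big)=\tilde O\big(s/\sqrt{|I|}\big).$$
This also holds for a single point. In addition, $T(\Delta\mathbf 1_I)\le2T(\Delta)\le C\sqrt s$.

Choose intervals $I_j\subseteq I$ and a unit vector $\alpha$, and set $u_{ij}=\alpha_j\mathbf 1\{i\in I_j\}$. Then $T(u)\le2\sqrt s$ and $\|u\|\le\sqrt{|I|}$. Lemma 3 with $u'=\Delta\mathbf 1_I$ gives
$$\sum_j\alpha_j\sum_{i\in I_j}\eta_{ij}=\tilde O(s).$$
Maximize over $\alpha$ and the $I_j$, and add over the blocks. This proves (15).

The vector $\xi_i-e_ix_i'$ is centered and lies in $\mathbb V$. The argument for (10) applies to its boundedly many coordinates in the basis $(q_l)$. It also applies to the coordinates of $e_ix_i'$. With (10) and (15), this proves (a).

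For (b), condition on a sequence $e^l$ and put $\nu^2=\sum_{i<h}(e_i^l)^2$. With high probability $\nu^2\le Ch$ for all $h\ge L^2$. The quantity
$$\Big\|\max_{m\le h}\Big|\sum_{i<m}e_i^lx_i'\Big|\Big\|$$
is a $\nu$-Lipschitz function of $x'$. Its mean is at most $2\nu\sqrt s$ by Doob's inequality. It is therefore at most $3\nu\sqrt s$ with probability at least $1-e^{-s/2}$. Take a union bound over $h$ and $l$.

The linear term of each bridge contributes at most $C(h/N)\sqrt{sN}\le C\sqrt{sh}$. The component in $\mathbb V$ contributes $O(L\sqrt h)$, and (15) controls $\eta$. The coefficients of $e^l$ in $e$, for $l\ge1$, are $O(\rho)$. These facts prove (b).

Given $\epsilon$, the coordinates of $\Gamma_m^0$ are independent centered Gaussians with variance
$$(1-\mu)^2\sum_{i<m}\epsilon_i^2+\mu^2\sum_{m\le i<N}\epsilon_i^2 .$$
By chi-square concentration, this is $(1+o(1))\sigma^2m(1-\mu)$ uniformly in the stated range. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $m$ prove (c). ∎

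## APPENDIX B
## PROOFS OF THE ERROR FORMULA AND THE LOWER BOUND

### A. Proof of Proposition 1

Compare the noiseless objectives at two weights. The penalty $\mathcal R(\bar\theta)$ is nonincreasing in $\lambda$, and hence $\bar{\mathcal E}$ is nondecreasing. For $\rho\le c_0$, (9) gives
$$\|b_k\|=d_k\sqrt{s-|Q_k|}+O(A/n).$$
Since $A=o(B\sqrt s)$, the formula for $\bar{\mathcal E}$ follows. The bound on $\sqrt{\mathcal E}$ follows from Lemma 1(a).

Suppose no estimated change lies within $h\le\min_lN_l/2$ of $t_k$. Then $\hat\beta$ is constant in that neighborhood, and zero there if $k=0$. Since $\|\bar\theta_{t_k}\|\ge J/2$, we get $\|\Delta\|^2\ge ch$, and so $h=\tilde O(s)$. ∎

This proof uses only $A=o(B\sqrt s)$, so it also applies when $\gamma$ varies.

### B. Proof of Proposition 2

We argue deterministically on the events of Lemmas 1 and 4. Suppose no constant $c$ works on these events for all large $n$. Then, along a subsequence, there are outcomes, weights in $[\lambda_0,(1-\varepsilon)\lambda_*]$ and solutions with $\rho\to0$ and
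$$H=o(n)\ \text{ (mixed case)},\qquad H=o(\lambda^{-2})\ \text{ (alternating case)}.$$
We show that (2) fails at a time $m_0$ in a segment that attains the maximum in Definition 1. We pass to further subsequences as needed.

*1) Choice of $m_0$.* In the mixed case, take $m_0=\lfloor N/2\rfloor$. We may assume $a/\sqrt N\to\alpha$, where $\alpha\le(1-\varepsilon)\sigma/(2z(\pi))$. By the definition of $z(\pi)$,
$$\pi\,\psi(\alpha,\sigma/2)>\alpha^2.\tag{16}$$
This includes the case $\alpha=0$.

In the alternating case, we may assume $\kappa\to\kappa_\infty<\kappa_*$. By the definition of $\kappa_*$ and homogeneity, there is $u>0$ with
$$\psi(\kappa_\infty-u,\sqrt u)>\kappa_\infty^2.\tag{17}$$
If $\kappa_\infty=0$, any $u>0$ works. Take $m_0=\lfloor u\sigma^2/d^2\rfloor\asymp\lambda^{-2}$. Then $cn/\sqrt s\le m_0\le Cn/L$.

In both cases $s\prec m_0$, $a=O(\sqrt{m_0})$ and $\sqrt{m_0}=o(B)$. Let $h=\max(H,\lceil L^2\rceil)$, so that $h=o(m_0)$. Then $\hat\theta_m=0$ for $h<m<N-h$. On the last segment this holds for $h<m<N$.

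"For most $j$" will mean uniformly outside a set of $o(s)$ coordinates. Lemma 4(b), (4) and Markov's inequality show that, for most $j$,
$$\max_{m\le h}|W_{mj}|=o(\sqrt{m_0}),\qquad M_j=o(B),\qquad \hat w_{0j}\ge B-o(\sqrt{m_0}).\tag{18}$$
Also $|\hat w_{Nj}|\le A+B=O(B)$. So (6), with $B'=B-M_j$, gives for most $j$
$$\hat w_{mj}>0\quad\text{for all }m\le h.\tag{19}$$

*2) The value at the last change near the endpoint.* We claim that for most $j$ there is $\tau_j\in[0,h]$ such that
$$\hat\theta_{mj}=0\ \text{ for }\tau_j<m\le h,\qquad \phi_{\tau_j,j}\ge B+a-o(\sqrt{m_0}).\tag{20}$$

First suppose $a=o(\sqrt{m_0})$. Let $\tau_j$ be the last $m\in[1,h]$ with $\hat\theta_{mj}\ne0$, or $0$ if there is none. If $\tau_j>0$, then $\hat w_{\tau_j,j}>B$ by (2) and (19). Now (18) gives (20).

Otherwise we may assume $a\asymp\sqrt{m_0}$. Then $B\asymp A\asymp\sqrt{sm_0}\succ\sqrt n+s$, so (7) holds for every $j$ by Lemma 4(a). By (3), $\|\hat g_0-a\mathbf 1\|=o(A)$. Let $\tau$ be the last $m\in[1,h]$ with $\hat\theta_m\ne0$, or $0$ if there is none.

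If $\tau>0$, then (7) and Lemma 4(b) give $|\hat g_\tau|\le U$ for a vector $U$ with $\|U-a\mathbf 1\|=o(A)$. Since $\|\hat g_\tau\|=A$,
$$\big\|U-|\hat g_\tau|\big\|^2\le\|U\|^2-A^2=o(A^2).$$
Thus, whether or not $\tau=0$, we have $|\hat g_{\tau j}|=(1+o(1))a$ for most $j$. The sign is positive by (19). Taking $\tau_j=\tau$ and using (18) proves (20).

*3) The mixed case.* Apply the same argument at the right end, with the signs $v_{k+1}$. For most $j\in Q$, it gives a time $\tau_j'\in[N-h,N]$ satisfying the mirror image of (20). By (14), $\phi_{\cdot j}$ is affine on $[\tau_j,\tau_j']$. So $\phi_{m_0j}\ge B+a-o(\sqrt N)$.

Lemma 4 gives $\|W_{m_0}-\Gamma^0_{m_0}\|=o(\sqrt{sm_0})$ in both cases. Hence, for most $j\in Q$,
$$\hat g_{m_0j}\ge a+\Gamma^0_{m_0j}-o(\sqrt N).$$
Deleting $o(s)$ coordinates does not change the limit in Lemma 4(c). Integrals of nonnegative continuous functions are lower semicontinuous under weak convergence. Therefore
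$$\liminf\frac{\|\hat g_{m_0}\|^2}{sN}\ge\pi\,\psi(\alpha,\sigma/2).$$
But $A^2/(sN)\to\alpha^2$, so (16) contradicts (2).

*4) The alternating case.* Put $N'=N-h$ if $k<K$, and $N'=N$ if $k=K$. For most $j$,
$$\phi_{N'j}\ge-(\chi_k-1)B-o(B).$$
For $k<K$ this follows from $\|\hat g_{N'}\|\le A=O(B)$ and (18). For $k=K$ we have $\phi_N=0$.

The sequence $\phi_{\cdot j}$ is affine on $[\tau_j,N']$, and
$$\frac{m_0-\tau_j}{N'-\tau_j}=(1+o(1))\frac{m_0}N .$$
Use (20), $a=o(B)$ and $m_0d\asymp\sqrt{m_0}$. For most $j$ we obtain
$$\hat g_{m_0j}\ge a-m_0d+\Gamma^0_{m_0j}-o(\sqrt{m_0}).$$
Multiply by $d/\sigma^2$ and argue as in the mixed case. This gives
$$\liminf\frac{d^2\|\hat g_{m_0}\|^2}{s\sigma^4}\ge\psi(\kappa_\infty-u,\sqrt u).$$
But $d^2A^2/(s\sigma^4)\to\kappa_\infty^2$, so (17) contradicts (2). ∎

## APPENDIX C
## PROOFS OF THE UPPER BOUNDS

### A. A Common Bound

Let $(\lambda,\gamma)$ be deterministic, with $\lambda\ge(1+\varepsilon)\lambda_*$. Suppose that, for a sufficiently large constant $C_0$,
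$$s\prec A,\quad A^2\ge cn\sqrt s,\quad A=o(B\sqrt s),\quad B\ge L^{C_0}\big(\sqrt n+\sqrt{As}\big),\quad \rho\to0.\tag{21}$$
We show that, for a sufficiently large constant $C_1$, with high probability
$$H\le h:=L^{C_1}(\rho^{-2}+s/\rho).\tag{22}$$

Appendix B-A already places an estimated change within $h$ of every true one. By (2) and symmetry, it remains to prove $\|\hat g_m\|<A$ for $h\le m\le N/2$ on each segment, and for $h\le m<N$ on the last segment. All estimates below are uniform in these $m$.

*1) Scales.* In the alternating case, $\kappa\ge(1+\varepsilon)\kappa_*$ on every segment for large $n$. In the mixed case $a\ge c\sqrt n$, so $\kappa\ge cB/\sqrt n\to\infty$.

Put $\ell=md/a$ and $\bar\ell=\min(\ell,1)$. Then
$$A\ell\asymp m\rho\asymp\mu B\sqrt s,\qquad \sigma^2sm=A^2\ell/\kappa .$$
These relations, (21) and $m\ge h$ imply
$$\tilde O(s+\sqrt m)=o(A\bar\ell),\qquad \mu=O(\bar\ell),\qquad m\sqrt s=O(A^2\bar\ell).\tag{23}$$
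Here $C_1$ is chosen larger than needed for the finitely many powers of $L$ that occur below.

*2) Exceptional coordinates.* Set $B'=(1-1/L)B$. By Lemma 4(a) and (21), Lemma 2 applies to every $j$ with this $B'$. Let $\mathcal B$ be the set of $j$ for which $\hat w_{0j}<B'$, or for which $k<K$ and $v_{k+1,j}\hat w_{Nj}<B'$. By (4), $|\mathcal B|=\tilde O(s^{3/2}/B)$.

By (3), the squared norms of $\hat g_0$ and $\hat g_N$ on $\mathcal B$ are at most $\tilde O(As)+Ca^2|\mathcal B|=\tilde O(As)$. Now (7), Lemma 4(a), (21) and (23) give
$$\sum_{j\in\mathcal B}\hat g_{mj}^2=\tilde O\big(As+m|\mathcal B|+m+s^2\big)=o(A^2\bar\ell).\tag{24}$$

*3) The other coordinates.* By (3) and (21), $\|\hat g_N\|_\infty=o(B)$. For $j\notin\mathcal B$, (6) then gives $\hat w_{mj}>-B$, so $\hat g_{mj}\ge0$. From (5),
$$\hat g_{mj}\le\begin{cases}\big(\hat g_{0j}+\mu(\hat g_{Nj}-\hat g_{0j})+W_{mj}\big)_+,&j\in Q\setminus\mathcal B,\\ \big(\hat g_{0j}-(1-1/L)md+W_{mj}\big)_+,&j\notin Q\cup\mathcal B.\end{cases}$$
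By (3), the norm of $\hat g_N-\hat g_0$ on $Q$ is $o(A)$. Put
$$R=\Gamma_m-(1-1/L)\,md\,\mathbf 1_{Q^c}.$$
By Lemma 4(a) and (23), the norm of $\hat g_m$ outside $\mathcal B$ is at most $\|(\hat g_0+R)_+\|+o(A\bar\ell)$. In view of (24), it suffices to prove
$$\|(\hat g_0+R)_+\|^2\le A^2(1-c\bar\ell).\tag{25}$$

Given $e$, the vector $\Gamma_m$ has law $\mathcal N(0,\nu_m^2I_s)$. The $e_i$ are independent Gaussians with variance $\sigma^2+O(\rho^2)$. So with high probability
$$\nu_m^2\le(1+o(1))\,\sigma^2\min(m,N/4).$$
We apply Gaussian concentration conditionally on $e$, with a union bound over $m$.

*4) Small $\ell$.* Let $\ell\le\ell_0$, where $\ell_0<1$ is a small constant. Concentration, (3) and (23) give
$$\langle\bar g_k,R\rangle=-(1-\pi+o(1))A^2\ell,\qquad \|R\|\le(1+o(1))A\sqrt{\ell/\kappa}+A\ell,$$
and $\|\hat g_0-\bar g_k\|=o(A\sqrt\ell)$. Since $\|\hat g_0\|\le A$,
$$\|\hat g_0+R\|^2\le A^2-A^2\ell\Big[2(1-\pi)-\big(\kappa^{-1/2}+\sqrt{\ell_0}\big)^2-o(1)\Big].$$
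In the mixed case $\kappa\to\infty$ and $\pi<1$. In the alternating case $\pi=0$ and $\kappa\ge(1+\varepsilon)/2$. In both cases the bracket is bounded below by a positive constant if $\ell_0$ is small. This proves (25) for $\ell\le\ell_0$.

*5) Large $\ell$.* Let $\ell>\ell_0$, and put $\ell'=(1-1/L)\ell$ and $\zeta=\nu_m/a$. We have $\|\hat g_0-a\mathbf 1\|=o(A)$. So concentration gives $\|(\hat g_0+R)_+\|\le A(\sqrt\Psi+o(1))$, where
$$\Psi=\frac{|Q|}s\psi(1,\zeta)+\Big(1-\frac{|Q|}s\Big)\psi(1-\ell',\zeta),$$
$$\zeta\le(1+o(1))\min\Big\{\sqrt{\ell'/\kappa},\ \frac{\sigma\sqrt N}{2a}\Big\}.$$
We must show that $\Psi$ stays below $1$ by a constant.

In the alternating case, $\Psi\le\psi(1-\ell',\sqrt{\ell'/\kappa'})$ with $\kappa'=(1+\varepsilon/2)\kappa_*$. This function of $\ell'$ is continuous, is strictly less than $1$ for $\ell'>0$, and tends to $0$ at infinity. Its supremum on $[\ell_0/2,\infty)$ is therefore less than $1$.

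In the mixed case, first let $\ell\le\sqrt\kappa$. Then $\zeta\to0$, and
$$\Psi\le\pi+(1-\pi)(1-\ell_0)^2+o(1).$$
Next let $\ell>\sqrt\kappa$. The second term of $\Psi$ then tends to $0$. If $\pi=0$, so does the first, because $\zeta=O(1)$. If $\pi>0$, the first term is at most
$$\pi\,\psi\big(1,z(\pi)/(1+\varepsilon)\big)+o(1),$$
whose limit is less than $1$. This proves (25), and hence (22). ∎

### B. Proofs of Propositions 3 and 5

For Proposition 3, $\gamma$ is fixed, so $A\asymp B\asymp n\lambda$ and $\rho\asymp\sqrt s\,\lambda$. In the mixed case $A\ge c\sqrt{ns}$. In the alternating case $A\ge c\sqrt n\,s^{1/4}$. In both cases $A\succ s+\sqrt n$, so (21) holds, and (22) is the stated bound.

For Proposition 5, note that $\gamma\lambda_*$ does not depend on $\gamma$ in the mixed case. Choose $(\lambda,\gamma)$ so that
$$A=n\gamma\lambda_*\asymp\sqrt{ns},\qquad B=L^{C_0}\big(\sqrt n+\sqrt{As}\big).$$
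Then $\lambda=2\lambda_*$ is admissible, and $\gamma\to1$. Moreover,
$$\sqrt{s/n}\le\rho=\tilde O\big(\sqrt{s/n}+s^{5/4}n^{-3/4}\big)=o(1).$$
So (21) holds. The bound on $H$ follows from (22), and the bound on $\mathcal E$ from Appendix B-A. ∎
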